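# Steering Flexible Linear Objects Through Arbitrarily Small Area: A Kakeya Problem for Euler's Elastica

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much area a flexible cable must sweep when two robot hands steer it in the plane. Motions are continuous paths of inflectional elastica that span at most one period and have modulus below the self-contact value. Under equal endpoint tangents, two distinct shapes can be joined with arbitrarily small swept area exactly when both span a full period, the straight cable included. These are also exactly the pairs that no finite set of point obstacles can separate. Every other shape can be caged by finitely many points, and the cages disappear when the endpoint tangents may differ. In the unbounded plane, a cable of thickness $\delta$ can move between two full-period shapes within area $O(1/\log^2(1/\delta))$. A straight cable that is allowed to bend therefore turns around in asymptotically less area than a rigid needle.

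## I. Introduction

Two robot hands that hold a flexible cable can place it in only a finite-dimensional family of equilibrium shapes. Levin, Rimon and Shapiro [1] use this family, Euler's elastica, to steer cables in the plane with equal endpoint tangents. They regard its small dimension as restricting the method to sparsely spaced obstacles.

This paper considers how much free space such steering requires. For a rigid segment this is Kakeya's needle problem, whose answer is that arbitrarily small area suffices. The only other rigid curves that can be moved this way are circular arcs. A cable held by two hands has one additional ability: it can travel along the periodic elastica that contains it. When it spans exactly one period, it does so with equal endpoint tangents.

**Related work:** Planners for elastic rods are described in [2], [3], [4], and the stability of planar elastica is analyzed by Sachkov [5]. Moving a body along its own trace is the follow-the-leader idea of snake robotics [6]. I know of no earlier study of the least area swept by a steered elastica.

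Besicovitch [7] solved the needle problem, using Pál's device of joining parallel positions through a long excursion. Cunningham [8] confined the needle to a disc whose radius is the needle length. A needle of thickness $\delta$ needs area of order $1/\log(1/\delta)$ to turn around. The lower bound is Córdoba's [9], and sets attaining it are constructed in [10].

Short circular arcs can also be moved within arbitrarily small area [11]. Csörnyei, Héra and Laczkovich [12] proved that a closed connected set with this property lies on a line or a circle. Chang and Csörnyei [13] move general rectifiable sets by a Venetian blind construction, but they delete part of the set at each moment; see also [14]. Section IV uses their two basic principles, zigzagging and staying in small neighborhoods.

Kolasa and Wolff [15] compress families of curves by forcing tangencies. Yang and Zhong [16] refined this to area $O(1/\log^2(1/\delta))$ for a class of strictly convex graphs. These are static sets, and they contain no continuous motion. Section VI uses their dyadic arrangement.

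**Paper contributions:** All results concern the shapes defined in Section II. Under equal endpoint tangents, the paper determines exactly which pairs of shapes can be joined with arbitrarily small area, and which can be separated by point obstacles. No part of the cable is deleted.

The paper also identifies the room needed in a confined environment. It suffices to have a family of free full-period arcs, each longer than two cable lengths, that leads from start to target. The number two cannot be lowered. Finally, the paper shows that bending beats Córdoba's bound for the rigid needle by a factor of $\log(1/\delta)$. A matching lower bound for the thick cable is not proved.

Section II formulates the problem. Section III describes the caged shapes, and Section IV constructs motions of small area. Section V combines the two into a classification. Section VI treats thick cables, and Section VII gives examples. Two appendices verify the energy minimality of the shapes and a property of their normal lines.

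## II. Elastica Tracks and the Swept Area Problem

This section describes the cable shapes and their motions. The cable has length $L=1$. The plane is identified with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. The Lebesgue measure of a set $X$ is written $|X|$.

Let $K$ and $E$ be the complete elliptic integrals of modulus $k$. The inflectional elastica of unit period length has tangent angle and position

$$
\theta_k(s)=2\arcsin\big(k\,\mathrm{sn}(K(4s+1),k)\big),\qquad \Gamma_k(s)=\int_0^s e^{i\theta_k(t)}dt .
$$

Its curvature is

$$
\kappa(s)=8kK\,\mathrm{cn}(K(4s+1),k), \tag{1}
$$

so for $k>0$ its inflection points are at $s\in\frac12\mathbb Z$. Over one period it advances by

$$
\Gamma_k(s+1)-\Gamma_k(s)=d(k)=2E/K-1. \tag{2}
$$

Let $k_{\max}$ be the first modulus at which $\Gamma_k$ touches itself. Its value is about $0.855$ [1, Sec. III]. For $0\le k<k_{\max}$ the curve is injective and $d(k)>0$. It is therefore a properly embedded real-analytic curve.

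**Tracks and shapes:** A *track* is an infinite curve

$$
\gamma(s)=z+e^{i\alpha}\tilde L\,\Gamma_k\big((s+s_0)/\tilde L\big),\qquad 0\le k<k_{\max},\quad \tilde L\ge 1. \tag{3}
$$

A *shape* is a unit arc of a track, $c(s)=\gamma(u+s)$ for $s\in[0,1]$. Every shape is free of self-intersections. It also minimizes the elastic energy for its endpoint positions, endpoint tangents and total turning (Appendix A).

The shapes with equal endpoint tangents are of two kinds [1, Cor. 4.1]:

- A *full-period shape* has $\tilde L=1$ and arbitrary phase. The straight cable, $k=0$, is counted as a full-period shape.
- An *S-shape* has $k>0$, $\tilde L>1$, and an inflection point at its midpoint.

**The swept area problem:** A *motion* is a path $t\mapsto c_t$ of shapes that is continuous in the $C^1$ norm. It is an *equal-tangent motion* if every $c_t$ has equal endpoint tangents. Its *swept set* is $\bigcup_t c_t([0,1])$. A *peg* is a point obstacle. Given two shapes, the problem is to decide whether they can be joined by motions of arbitrarily small swept area, and whether pegs can separate them.

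The basic maneuver is *sliding*, which changes $u$ and keeps the track fixed. Sliding sweeps zero area, and it takes full-period shapes to full-period shapes.

**Remark:** The model is quasi-static and has no gravity, and the hands are points at the cable ends. Two branches of full-period shapes meet when the endpoints are inflection points. As in the configuration space of [1], a motion specifies which branch is followed there.

Areas will be computed in normal coordinates. Let $T=\gamma'$ and $\nu=iT$. For small $\xi\in\mathbb C$, the inverse function theorem gives

$$
\gamma(s)+\xi=\gamma(\sigma)+r\nu(\sigma),\qquad \sigma=s+O(|\xi|),\quad r=\langle\xi,\nu(s)\rangle+O(|\xi|^2). \tag{4}
$$

The constants are uniform over all tracks. The area element is $(1+O(|r|))\,d\sigma\,dr$.

## III. Caged Cable Shapes

This section shows that a cable which cannot slide clear of its own position must sweep a definite area.

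**Theorem 1 [Caging]:** *Let $c_0\ne c_1$ be shapes with equal endpoint tangents in an open set $\Omega$. Write $c_0=\gamma|_{[0,1]}$ for a track $\gamma$. Suppose that one of the following holds.*

1. *The shape $c_0$ is an S-shape.*
2. *There are $a<0$ and $b>1$ with $b-a<2$ such that $\gamma(a),\gamma(b)\notin\overline\Omega$, and $c_1$ is not one of the shapes $\gamma(u+\cdot)$ with $a\le u\le b-1$.*

*Then there exist $A>0$ and a finite set of pegs, disjoint from $c_0$ and $c_1$, such that every equal-tangent motion from $c_0$ to $c_1$ in $\Omega$ sweeps area at least $A$ and touches a peg.*

**Proof:** In the first case set $a=0$ and $b=1$. In both cases let

$$
\mathcal K=\{\gamma(u+\cdot):a\le u\le b-1\}.
$$

The following property holds.

$(*)$ If $u$ lies outside $[a,b-1]$ but close to it, then $\gamma(u+\cdot)$ has unequal endpoint tangents or is not contained in $\overline\Omega$.

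In the second case, such a shape contains $\gamma(a)$ or $\gamma(b)$. In the first case, the difference of its endpoint angles has derivative $\kappa(1)-\kappa(0)=-2\kappa(0)$ at $u=0$. This is nonzero, because inflection points are more than $1/2$ apart and one of them is the midpoint.

Every member of $\mathcal K$ contains the arc $\gamma([b-1,a+1])$, which has positive length. Choose Cartesian coordinates centered at its midpoint, with the $x$-axis tangent to it. There is a small rectangle $J\times[-h,h]$ that meets the track only in an interior piece of this arc, and this piece is a graph $y=f_0(x)$ with $|f_0|<h/2$.

For small $\eta>0$, every curve $c$ within $C^1$ distance $\eta$ of $\mathcal K$ meets the rectangle in exactly one graph $y=f_c(x)$ over $J$. The function $f_c$ depends continuously on $c$. Take $\eta<\operatorname{dist}(c_1,\mathcal K)$.

Let $\mathcal B$ be the $C^1$ closure of the set of equal-tangent shapes in $\Omega$ at distance exactly $\eta$ from $\mathcal K$. The tangent angle of a shape has the form $\alpha+\theta_k(\beta+s/\tilde L)$. The parameters $(k,\beta,1/\tilde L)$ can be taken in the compact set $[0,k_{\max}]\times[0,1]^2$. Hence $\mathcal B$ is compact. Its members are real-analytic, have equal endpoint tangents, and lie in $\overline\Omega$. If $\mathcal B$ is empty, there is no motion from $c_0$ to $c_1$ and nothing to prove.

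Suppose that $f_c=f_0$ for some $c\in\mathcal B$. Analytic continuation gives $c=\gamma(u+\cdot)$ for some $u$. Since $c\notin\mathcal K$, this $u$ lies outside $[a,b-1]$. Since $\gamma$ is properly embedded, $u$ is close to that interval when $\eta$ is small. This contradicts $(*)$. For small $\eta$, compactness therefore gives

$$
A=\min_{c\in\mathcal B}\int_J|f_c-f_0|\,dx>0.
$$

Follow a motion from $c_0$ to $c_1$ until its distance from $\mathcal K$ first equals $\eta$. It has then reached some $c\in\mathcal B$. By the intermediate value theorem, it has swept every point between the graphs of $f_0$ and $f_c$. This proves the area bound.

For each $c\in\mathcal B$, choose a point strictly between these two graphs and not on $c_1$. The same point lies between the graphs of $f_0$ and $f_{c'}$ for all $c'$ near $c$. Finitely many such points serve for all of $\mathcal B$, and they are the required pegs. $\square$

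## IV. Steering Along a Guide

This section shows that the cable can follow a deformation of its track with arbitrarily small swept area, provided that it can slide between two disjoint positions.

A *guide* in an open set $\Omega$ is a family of tracks $\gamma_t$, $t\in[0,1]$, together with a number $b>2$, such that $\gamma_t([0,b])\subset\Omega$ for all $t$. The parameters in (3) are required to be continuous and piecewise smooth in $t$. The two disjoint intervals

$$
I=[0,1],\qquad I'=[b-1,b]
$$

are the guide's *windows*.

**Theorem 2 [Following a guide]:** *Let $\gamma_t$ be a guide in $\Omega$. Let $c_0$ and $c_1$ be unit arcs of $\gamma_0|_{[0,b]}$ and $\gamma_1|_{[0,b]}$.*

1. *For every $\eta>0$, some motion from $c_0$ to $c_1$ in $\Omega$ sweeps area less than $\eta$.*
2. *For every finite set of pegs disjoint from $c_0$ and $c_1$, some motion from $c_0$ to $c_1$ in $\Omega$ avoids the pegs.*

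*These motions use only unit arcs of rigid copies of the tracks $\gamma_t$. In particular, they are equal-tangent motions when $\tilde L=1$ throughout the guide.*

The first part rests on a linear statement. In the application, $V$ is a space of track velocities, $W$ consists of the rigid velocities, and $e_s$ is the normal velocity at the point $s$.

**Lemma 4.1 [Two-window blinds]:** *Let $W$ be a subspace of a finite-dimensional normed space $V$. Let $s\mapsto e_s\in V^*$ be Lipschitz on two disjoint closed unit intervals $I$ and $I'$. Suppose that there is a finite set $N\subset I$ such that $e_s|_W$ and $e_{s'}|_W$ are linearly independent for all $s\in I\setminus N$ and $s'\in I'$.*

*Then for every $v\in V$ and $\eta>0$ there is a polygonal path from $0$ to $v$, with edge vectors in $\mathbb R_{\ge0}v+W$, whose edges can be divided into two sets $P$ and $P'$ satisfying*

$$
\int_I|e_s(P)|\,ds+\int_{I'}|e_s(P')|\,ds<\eta. \tag{5}
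$$

*Here $e_s(P)\subset\mathbb R$ is the image of the union of the edges in $P$.*

**Proof:** Let $M$ bound both $\|e_s\|$ and its Lipschitz constant. Choose a small open neighborhood $U$ of $N$ such that $|U|M(|v|+4)<\eta/2$ and $I\setminus U\neq\emptyset$. By compactness there is a constant $C$ with the following property. For all $s\in I\setminus U$, $s'\in I'$ and real $\lambda,\mu$, some $w\in W$ satisfies

$$
e_s(w)=\lambda,\qquad e_{s'}(w)=\mu,\qquad |w|\le C(|\lambda|+|\mu|).
$$

Given $0<h<1$, choose $h$-dense lists $s_1<\dots<s_p$ in $I\setminus U$ and $s'_1<\dots<s'_q$ in $I'$.

*Construction.* Each edge has a state $(i,j)$, and its generation is $i+j$. The initial edge runs from $0$ to $v$ and has state $(0,0)$. Every later edge has one of two types. An edge of type 1, with vector $x$, satisfies $e_{s_i}(x)=0$. An edge of type 2 satisfies $e_{s'_j}(x)=0$. An edge is final when $i=p$, and then it belongs to $P$. It is also final when $j=q$, and then it belongs to $P'$.

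Consider an edge with vector $x$ that is either initial, or of type 1 and not final. Choose $w\in W$ by the property above, with

$$
e_{s_{i+1}}(w)=e_{s_{i+1}}(x),\qquad e_{s'_{j+1}}(w)=0.
$$

Replace the edge by a zigzag that alternates the vectors $(x-w)/n$ and $w/n$, using each $n$ times. The first children have type 1 and state $(i+1,j)$. The second have type 2 and state $(i,j+1)$. Edges of type 2 are replaced by the same rule with the two lists exchanged.

The process ends after fewer than $p+q$ generations, and all edge vectors lie in $\mathbb R_{\ge0}v+W$.

*Length bound.* Put

$$
a_i=1+2CM(s_{i+1}-s_i),\qquad b_j=1+2CM(s'_{j+1}-s'_j).
$$

For an edge of type 1 we have $e_{s_i}(x)=0$, and so $|w|\le CM(s_{i+1}-s_i)|x|$. Its children therefore have total length at most $a_i|x|$. Similarly, the children of an edge of type 2 have total length at most $b_j|x|$.

Multiply the length of an edge in state $(i,j)$ by the weight

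$$
\prod_{r\ge i}a_r\prod_{r\ge j+1}b_r\quad\text{(type 1)},\qquad\quad
\prod_{r\ge i+1}a_r\prod_{r\ge j}b_r\quad\text{(type 2)}.
$$

All children of an edge of type 1 have their parent's weight divided by $a_i$. The same holds for type 2 with $b_j$. Replacement thus never increases the total weighted length.

The weights lie between $1$ and $e^{4CM}$, and the first generation has length at most $(1+2CM)|v|$. Hence any family of non-initial edges, none descending from another, has total length at most

$$
\Lambda=(1+2CM)e^{4CM}|v|. \tag{6}
$$

This bound does not depend on $h$ or on the numbers $n$.

*Choice of the zigzags.* Let $n_g$ be the number of edges of generation $g$. When replacing them, take $n$ so large that each zigzag stays within distance $2^{-g}h/(n_0+\dots+n_g)$ of its parent. All descendants of an edge of generation $g$ then stay within the *margin* $2^{1-g}h/n_g$ of that edge. The margins of all edges add up to at most $4h$.

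*Images.* Let $s\in I\setminus U$, and choose $i$ with $|s-s_i|\le h$. Consider the edges of type 1 whose first index is $i$. None of them descends from another, and every edge of $P$ either is one of them or descends from one. Their vectors satisfy $|e_s(x)|\le Mh|x|$. By (6) and the bound on the margins,

$$
|e_s(P)|\le Mh\Lambda+8Mh.
$$

The same bound holds for $|e_s(P')|$ when $s\in I'$. For $s\in U\cap I$, the margin of the initial edge gives $|e_s(P)|\le M(|v|+4)$. The left side of (5) is therefore less than $\eta/2+2Mh(\Lambda+8)$. Taking $h$ small completes the proof. $\square$

**Proof of Theorem 2, part 1:** Consider motions in $\Omega$ that use unit arcs of rigid copies of the guide's tracks. Let $D(t,t')$ be the infimum of their swept areas from $\gamma_t|_I$ to $\gamma_{t'}|_I$.

The function $D$ is symmetric and satisfies the triangle inequality. Following the guide directly gives $D(t,t')\le C|t-t'|$. It suffices to prove, for each $t<1$, that

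$$
D(t,t+\varepsilon)=o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0. \tag{7}
$$

Indeed, $D(0,\cdot)$ is then a Lipschitz function whose derivative vanishes almost everywhere. Hence $D(0,1)=0$, and sliding joins $c_0$ and $c_1$ to the window $I$ at no cost.

Fix $t$ and write $\gamma=\gamma_t$. For $x=(\tau,\zeta,\omega)$ in $V=\mathbb R\times\mathbb C\times\mathbb R$, define

$$
F(x,s)=e^{i\omega}\gamma_{t+\tau}(s)+\zeta,\qquad
e_s(x)=\big\langle\tau\,\partial_t\gamma_t(s)+\zeta+i\omega\gamma(s),\ \nu(s)\big\rangle,
$$

where $\partial_t$ is the right derivative. Let $W=\{\tau=0\}$. On $W$,

$$
e_s=\langle\zeta,\nu(s)\rangle+\omega\langle\gamma(s),T(s)\rangle .
$$

Two such functionals are dependent exactly when the two points have the same normal line. By Appendix B, only finitely many $s\in I$ share a normal line with a point of $I'$. Lemma 4.1 therefore applies with $v=(1,0,0)$.

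Fix $\eta>0$ and take the resulting polygon. Along it, $\tau$ increases monotonically from $0$ to $1$. Scale the polygon by $\varepsilon$ and let $x$ traverse it. The cable occupies $F(x,I)$ on edges of $\varepsilon P$ and $F(x,I')$ on edges of $\varepsilon P'$. It slides along $F(x,[0,b])$ whenever the window must change, including at the two ends if needed. There are finitely many slides, and they sweep zero area. For small $\varepsilon$, this is a motion in $\Omega$ from $\gamma_t|_I$ to $\gamma_{t+\varepsilon}|_I$.

By (4), the point $F(\varepsilon x,s)$ has normal coordinates

$$
\sigma=s+O(\varepsilon),\qquad r=\varepsilon e_\sigma(x)+O(\varepsilon^2),
$$

with constants that depend on the fixed polygon. Each set $e_\sigma(P)$ or $e_\sigma(P')$ is a union of a bounded number of intervals. The swept area is thus at most

$$
\varepsilon\int_I|e_\sigma(P)|\,d\sigma+\varepsilon\int_{I'}|e_\sigma(P')|\,d\sigma+O(\varepsilon^2)\le\varepsilon\eta+O(\varepsilon^2).
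$$

Since $\eta$ is arbitrary, (7) follows. $\square$

**Proof of Theorem 2, part 2:** We first show that almost every rigid motion $g\in SE(2)$ has two properties:

- (a) At every rational time $t$, the arc $g\gamma_t([0,b])$ contains no peg.
- (b) At every time $t$, this arc contains at most one peg.

Property (a) follows from Fubini's theorem, since an arc has zero area.

For (b), fix two distinct pegs $p$ and $q$. Let $Z$ be the set of $(t,s,s')$ with $|\gamma_t(s)-\gamma_t(s')|=|p-q|$. For fixed $(t,s)$, the squared distance is a nonconstant analytic function of $s'$. Hence $Z$ is a null subset of $\mathbb R^3$.

For $s\ne s'$, consider the rigid motion that sends $\gamma_t(s)$ to $p$ and the direction of $\gamma_t(s')-\gamma_t(s)$ to that of $q-p$. It is a locally Lipschitz function of $(t,s,s')$, so it maps $Z$ to a null subset of the three-dimensional group $SE(2)$. This subset contains every $g$ that places both $p$ and $q$ on one arc, which proves (b).

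Choose such a $g$ close to the identity. The displaced guide then lies in $\Omega$, and short rigid motions take $c_0$ to $gc_0$ and $gc_1$ to $c_1$ without touching a peg.

The two windows have disjoint images, so by (b) one of them is free of pegs at each time. Being free is an open condition on $t$. We can therefore divide $[0,1]$ at finitely many rational times so that one window stays free on each subinterval. The cable follows that window. At the division times, including $0$ and $1$, it slides as needed, which is possible by (a). $\square$

## V. Classification of the Cable Shapes

This section applies the two theorems in the unbounded plane.

**Theorem 3 [Classification]:** *Let $c_0\ne c_1$ be shapes with equal endpoint tangents. The following are equivalent.*

1. *Both are full-period shapes.*
2. *They can be joined by equal-tangent motions of arbitrarily small swept area.*
3. *For every finite set of pegs disjoint from $c_0$ and $c_1$, some equal-tangent motion joins them and avoids the pegs.*

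**Proof:** Suppose that both are full-period shapes. Interpolate $z,\alpha,k,s_0$ linearly in (3), keeping $\tilde L=1$. This gives a guide in the plane with $b=3$, and Theorem 2 yields statements 2 and 3.

Otherwise one of the two is an S-shape. After reversing time if necessary, Theorem 1 shows that statements 2 and 3 both fail. $\square$

**Corollary 5.1 [Unequal tangents]:** *If the endpoint tangents may differ during steering, then any two shapes can be joined with arbitrarily small swept area. They can also be joined among any finite set of pegs disjoint from both.*

**Proof:** Interpolate $\tilde L$ along with the other parameters, and apply Theorem 2. $\square$

**Remark:** The caging of S-shapes is thus caused entirely by the equal-tangent constraint. The second case of Theorem 1 shows that the condition $b>2$ in Theorem 2 cannot be replaced by $b>b_0$ for any $b_0<2$. For instance, let $b_0<b<2$, and let $\Omega$ be a disc with diameter between $b$ and $2$. A segment of length $b$ can rotate in $\Omega$, but a unit arc of it cannot follow with arbitrarily small area.

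## VI. Steering Cables of Positive Thickness

This section gives the cable a small thickness $\delta$. The *cost* of a motion is the area of the $\delta$-neighborhood of its swept set. Cost is subadditive under concatenation.

**Theorem 4 [Thick cables]:** *For any two full-period shapes $c_0$ and $c_1$ there is a constant $C$ with the following property. For every $0<\delta<1/2$, some motion through full-period shapes in the unbounded plane joins $c_0$ to $c_1$ with cost at most*

$$
\frac{C}{\log^2(1/\delta)}.
$$

Fix $0<k_1<k_2<k_{\max}$, with $k_1$ at least as large as the moduli of $c_0$ and $c_1$. Constants in this section depend only on $c_0$ and $c_1$. We may assume that $\delta$ is small. Let $m$ be the largest even integer with $\delta\le2^{-10m}$. The goal is a cost of $O(m^{-2})$.

Write $[z,\alpha,k]$ for the shape $z+e^{i\alpha}\Gamma_k(s)$, $s\in[0,1]$. Two elementary bounds will be used. Sliding through a distance $R\ge1$ costs $O(R\delta)$. Changing $(z,\alpha,k)$ along a segment of length $r\le1$ costs $O(r+\delta)$.

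The first lemma is an elastica version of Pál's join. A small change of modulus alters the advance per period, and a long slide magnifies the difference.

**Lemma 6.1 [Joins]:** *If $m^{-2}\le k\le k_1$ and $|w|\le m$, then $[z,\alpha,k]$ can be moved to $[z+w,\alpha,k]$ through full-period shapes at cost $O(m^32^{-5m})$.*

**Proof:** The integral $K$ increases with $k$, and $dE/dk\le-\pi k/4$. By (2), $d'(k)\le-ck$ on $[0,k_2]$ for some $c>0$. Also $d(k)\ge d(k_2)>0$ on this interval.

Put $R=2^{5m}$. For large $m$ we can therefore solve

$$
d(\hat k)e^{i\hat\alpha}=d(k)e^{i\alpha}-w/R
$$

with $\hat k\in[k/2,k_2]$ and $|\hat k-k|+|\hat\alpha-\alpha|=O(m^3/R)$.

Slide forward by $R$ periods. Change $(\alpha,k)$ to $(\hat\alpha,\hat k)$, keeping the cable's start point fixed. Slide back by $R$ periods, and restore $(\alpha,k)$, again keeping the start point fixed. The net translation is

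$$
R\big(d(k)e^{i\alpha}-d(\hat k)e^{i\hat\alpha}\big)=w.
$$

The cost is $O(R\delta+m^3/R)=O(m^32^{-5m})$. $\square$

The second lemma matches a given normal velocity by translations, to second order. Translations become ineffective at inflection points, so the mesh is refined there.

**Lemma 6.2 [Tangent translations]:** *Let $\nu$ be the unit normal of $[z,\alpha,k]$, where $m^{-2}\le k\le k_1$. Let $f$ be a function on $[0,1]$ with $C^2$ norm $O(1)$. There are intervals $I_1,\dots,I_m$ covering $[0,1]$ and vectors $w_1,\dots,w_m$ of size $O(m^5)$ such that the functions $g_i=f-\langle w_i,\nu\rangle$ satisfy*

$$
|g_i(s)|\le C\,(1+|i-j|)^6\,m^{-2}\qquad\text{for } s\in I_j. \tag{8}
$$

**Proof:** Let $\rho(s)=\operatorname{dist}(s,\frac12\mathbb Z)$. By (1), uniformly for $0<k\le k_1$,

$$
|\kappa(s)|\ge ck\rho(s),\qquad |\kappa|+|\kappa'|\le Ck.
$$

The function $\chi(u)=u-\sin(4\pi u)/(4\pi)$ is an increasing bijection of $[0,1]$. It satisfies $\chi'\le C\rho^2$ and $\rho(\chi(u))\ge c\rho(u)^3$. Set

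$$
I_j=\chi\big([\tfrac{j-1}m,\tfrac jm]\big),\qquad u_i=\tfrac{i-1/2}{m},\qquad \sigma_i=\chi(u_i),\qquad \rho_i=\rho(u_i).
$$

Since $m$ is even, $\rho_i\ge1/(2m)$.

Let $w_i$ be the value of $f\nu-(f'/\kappa)T$ at $\sigma_i$. Since $\nu'=-\kappa T$, we have $g_i(\sigma_i)=g_i'(\sigma_i)=0$. Moreover,

$$
|w_i|\le \frac{C}{k\rho_i^3}\le Cm^5,\qquad |g_i''|\le C+Ck|w_i|\le \frac{C}{\rho_i^3}.
$$

Let $s=\chi(u)\in I_j$ and $q=1+|i-j|$. Then $|u-u_i|\le q/m\le2q\rho_i$, so $\rho\le3q\rho_i$ between $u$ and $u_i$. It follows that $|s-\sigma_i|\le Cq^3\rho_i^2/m$. Taylor's theorem gives $|g_i(s)|\le Cq^6\rho_i/m^2$, which implies (8). $\square$

**Proof of Theorem 4:** Slide $c_0$ and $c_1$ by less than one period to shapes of the form $[z,\alpha,k]$. If a modulus is below $m^{-2}$, raise it directly to $m^{-2}$. These steps cost $O(m^{-2})$.

Interpolate $(\alpha,k)$ linearly between the two resulting values, keeping $z$ at its initial value. Call these shapes $Y_t$, $t\in[0,1]$. The end shape $Y_1$ differs from the target by a bounded translation, which one join accomplishes. It remains to get from $Y_0$ to $Y_1$.

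*One step.* Put $\varepsilon=2^{-2m}$, and consider a step from $Y_t$ to $Y_{t+\varepsilon}$. Apply Lemma 6.2 to $Y_t$ with $f=\langle\partial_tY_t,\nu\rangle$. For $m<i\le2m$, set $w_i=w_m$ and $g_i=g_m$. Estimate (8) remains true for these indices.

For each binary fraction $x=\sum_{i=1}^{2m}x_i2^{-i}$, with $x_i\in\{0,1\}$, consider the short motion

$$
Y_{t+\varepsilon(x+y)}-\varepsilon\sum_{i=1}^{2m}x_i2^{-i}w_i,\qquad 0\le y\le2^{-2m}. \tag{9}
$$

Perform these motions in increasing order of $x$. The first starts at $Y_t$. Each ends at a translate of the start of the next, and the last ends at a translate of $Y_{t+\varepsilon}$. These translations have size $O(\varepsilon m^5)$, so $2^{2m}$ joins complete the step.

*Cost of the short motions.* Apply (4) along $Y_t$. A point within distance $\delta$ of a curve in (9) is displaced from $Y_t$ by $O(\varepsilon m^5)$. We have $y\le\varepsilon$, $\delta\le\varepsilon^2$ and $|g_i'|=O(m^5)$. When $\sigma\in[0,1]$, the normal coordinate of the point is therefore

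$$
r=\varepsilon\sum_{i=1}^{2m}x_i2^{-i}g_i(\sigma)+O(\varepsilon^2m^{10}).
$$

Points with $\sigma\notin[0,1]$ occupy area $O(\varepsilon^2m^{10})$.

Let $\sigma\in I_j$, and fix the digits $x_1,\dots,x_{j-1}$. By (8), the remaining digits contribute at most

$$
C\varepsilon m^{-2}\sum_{i\ge j}2^{-i}(1+i-j)^6=O(\varepsilon2^{-j}m^{-2})
$$

to $r$. There are $2^{j-1}$ choices of the fixed digits, and $j\le m$. The possible values of $r$ thus have measure

$$
O\big(\varepsilon m^{-2}+2^m\varepsilon^2m^{10}\big)=O(\varepsilon m^{-2}).
$$

Integrating in $\sigma$, the motions (9) together cost $O(\varepsilon m^{-2})$.

*Total cost.* The $1/\varepsilon$ steps contribute $O(m^{-2})$. There are $2^{4m}+1$ joins, which contribute $O(m^32^{-m})$ by Lemma 6.1. The total is $O(m^{-2})$, and $m$ is comparable to $\log(1/\delta)$. $\square$

## VII. Representative Examples

This section illustrates the results in three situations.

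**Example 1 (an S-shaped target):** The first example in [1, Sec. VII] steers a full-period shape with $k=0.671$ to an S-shape with $k=0.707$ and $\tilde L=1.12$. By Theorem 3, all equal-tangent motions between them sweep at least a fixed positive area, and finitely many pegs can make the task impossible. By Corollary 5.1, both obstructions disappear when the hands may rotate independently.

**Example 2 (a crowded room):** Suppose that an open disc contains an arc longer than $2$ of a track with $\tilde L=1$. Rotating this arc about the center of the disc gives a guide. By Theorem 2, a cable on the arc can make a half turn about the center while sweeping area less than any given $\eta$. Obstacles may then fill all of the disc except an open set of area less than $2\eta$.

For a straight cable, any centered disc of radius greater than $1$ works. No disc of radius less than $1$ works, even if the cable bends with equal tangents, by Theorem 1. For a curved full-period shape, some disc of radius less than $1$ works, because every point of a two-period arc is at distance less than $1$ from the arc's midpoint.

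**Example 3 (cable and needle):** Let $c_0$ be straight, and let $c_1$ be the same segment with its ends exchanged. A rigid motion between them sweeps a set that contains a unit segment in every direction. By Córdoba's estimate [9], the $\delta$-neighborhood of any such set has area at least $c/\log(1/\delta)$. By Theorem 4, two hands that keep equal tangents but let the cable buckle need only $C/\log^2(1/\delta)$. The ratio of these two areas tends to zero with $\delta$.

## VIII. Conclusion

Within the elastica model considered here, the free space needed by a cable is governed by its ability to slide. Full-period shapes slide with equal endpoint tangents. They can be joined with arbitrarily small swept area and among any finite set of pegs that misses the start and target. S-shapes cannot slide under this constraint, and each of them can be caged. The motions constructed here have very many reversals, so they describe what is feasible and are not proposed as efficient plans.

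Three questions remain open. The first is whether the exponent $2$ in Theorem 4 is optimal for turning the cable around. The second is what happens when the free arcs have length exactly two cable lengths. The third is the exact least area needed to bring a given S-shape to a full-period shape with equal endpoint tangents.

## Appendix A: Energy Minimality of the Shapes

Sliding passes through phases at which the second variation of the energy degenerates [5]. This appendix therefore checks directly that every shape minimizes $\int\theta'^2$ among planar curves of the same length, with the same endpoints and the same endpoint values of the tangent angle $\theta$. No novelty is claimed for this fact.

Minimality is preserved by scaling and by passing to subarcs. It suffices to treat a full-period shape with $k>0$.

A competitor satisfies $\theta(0)=\theta(1)$ and $|\int_0^1e^{i\theta}|=d(k)$. Extend $\theta$ periodically. By the intermediate value theorem, $\theta(a)=\theta(a+\frac12)$ for some $a$. Put $\varphi=\theta-\theta(a)$ and $\lambda=16K^2$. Since $\int_0^1\cos\varphi\le d(k)$,

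$$
\int_0^1\tfrac12\theta'^2+\lambda d(k)\ \ge\ \int_a^{a+1}\big(\tfrac12\varphi'^2+\lambda\cos\varphi\big)\ \ge\ 2\mu .
$$

Here $\mu$ is the minimum of the last integrand's integral over an interval of length $1/2$, among functions that vanish at both ends.

Replacing $\varphi$ by $\operatorname{dist}(\varphi,2\pi\mathbb Z)$ does not change this integral. Some minimizer therefore takes values in $[0,\pi]$, and it solves $\varphi''+\lambda\sin\varphi=0$. It is not identically zero, because $\lambda>4\pi^2$. By uniqueness for this equation, it is half of a pendulum oscillation, of some modulus $\hat k$.

Such a half oscillation has duration $2K(\hat k)/\sqrt\lambda$. This equals $1/2$ only when $\hat k=k$. Hence $2\mu=\int_0^1\frac12\theta_k'^2+\lambda d(k)$, which proves the claim. $\square$

## Appendix B: Common Normal Lines

This appendix proves the fact used in Theorem 2. *If $\gamma$ is a track and $I,I'$ are disjoint compact intervals, then only finitely many $s\in I$ have the same normal line as some $s'\in I'$.*

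For a straight track there are no such points. Let $k>0$, and suppose that there are infinitely many pairs $(s_n,s'_n)$ with a common normal line and with distinct $s_n$.

These pairs are critical points of the real-analytic function $|\gamma(s)-\gamma(s')|^2$. A real-analytic function takes only finitely many values at its critical points in a compact set [17]. Along a subsequence we therefore have

$$
\gamma(s'_n)=\gamma(s_n)+r\nu(s_n)
$$

with a fixed $r$. Since $\gamma$ is injective, $r\ne0$.

The track is a closed real-analytic submanifold of the plane. The analytic curve $\gamma+r\nu$ meets it on a parameter set with an accumulation point. By the identity theorem, the whole curve $\gamma+r\nu$ lies in the track.

Rotate the plane so that $\alpha=0$ in (3). The highest and lowest points of the track both occur where $\theta_k=0$, and there $\nu=i$. Thus $\gamma+r\nu$ passes above the track if $r>0$ and below it if $r<0$. This is a contradiction. $\square$
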